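# Critical breakaway angle and optimal steering of self-interested UAV formation pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much fuel two unmanned aerial vehicles (UAVs) can save by taking turns in each other's wake, when each leaves as soon as leaving saves it more than a given tolerance. Richert and Cortés [2013] solved this problem on a prescribed ray. We keep their model (identical UAVs, no obstacles, deterministic plans) and allow every flight path, with free turns. We prove a lower bound, valid for all paths, which is governed by an explicit critical angle between the directions to the two targets. The bound is asymptotically attained whenever the agreed split of the savings benefits both UAVs. Under costly switching, if one tolerance exceeds the extra fuel needed to take the lead, we find the first two terms of the optimal cost of a long flight. Unless a target is an optimal breakaway point, every straight formation misses this optimum by a fixed fraction of the flight length. Under no-cost switching, with vanishing tolerance $\epsilon$ and at most $N\to\infty$ turns in the lead, the limiting optimum is determined by $\lim\epsilon^{1/N}$. With free switches, even perfectly selfish UAVs can approach a total cost within a factor $\sqrt6-\sqrt2\approx1.035$ of the centralized optimum, and this constant is sharp.

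*Key words:* formation flight, noncooperative agents, leader allocation, fundamental limits, weighted Fermat point

## 1 Introduction

This paper studies the limits of cooperation between two UAVs that leave a common rendezvous point for different targets. Only the follower in a formation saves fuel, so a UAV agrees to lead only if it expects to be repaid. Near the end of the formation there is little left to repay it with. The choice of path matters here: by veering toward its own target, a leader makes its turn cheaper, but also less useful to its partner. Our goal is to find the best that can be achieved when the path and the leader allocation are designed together.

*Literature review.* Building on Ribichini and Frazzoli [2003], Richert and Cortés [2013] introduced the cooperation constraints used here and gave algorithms for the optimal leader allocation on a given ray. They observed that selfish UAVs cannot cooperate on a ray that misses both targets, and they set aside as trivial a ray through a target. Without incentive constraints, the optimal route splits at a weighted Fermat point [Gilbert, 1967, Kent and Richards, 2015]. Yedidsion et al. [2021] study fair rotation of the lead along a fixed road. Shedlezki and Agmon [2026] compute stable joint paths for two selfish agents on a graph, in a model where cooperation helps both at once and there is no leader. The idea of sustaining an unenforced exchange through shrinking installments comes from work on gradualism [Sandholm and Lesser, 1995, Pitchford and Snyder, 2004]. Martin and Schlag [2020] use it for agents with a small tolerance. We borrow this idea, as well as the rule of Richert and Cortés that switches occur when a cooperation constraint is active. In our problem the rate of exchange is itself controlled by the heading. We know of no earlier bound on the cost of the cooperation constraints that holds over all paths.

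*Statement of contributions.* Let a follower burn $\gamma<1$ per unit distance, let a switch burn $\Gamma>1$ per unit distance over a distance $s$, and let $\epsilon_{\max}\ge\epsilon_{\min}$ be the tolerances. For $\lambda\in[0,1]$, define the angle $\theta_\lambda\in(0,\pi)$ by

$$\cos\theta_\lambda=\gamma-\tfrac{\lambda}{2}(1-\gamma^2).\tag{1}$$

Let $V(\lambda)$ be the least total fuel of a centrally planned pair that flies solo, or separates at a target, or separates where the targets subtend at most $\theta_\lambda$. Then $V(1)$ is the centralized optimum. We show that, to first order, the cooperation constraints replace $V(1)$ by $V(\lambda)$ for an explicit $\lambda$.

Under costly switching with $\epsilon_{\max}>s(\Gamma-1)$, this value is the root $\lambda_*\in(0,1)$ of

$$(1-\lambda)(\epsilon_{\max}+\lambda\epsilon_{\min})=s\big(\Gamma-1+\lambda(\Gamma-\gamma)\big).\tag{2}$$

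Every cooperation-inducing plan costs at least $V(\lambda_*)-\epsilon_{\max}(1-\lambda_*)/\lambda_*$. For long flights, and any split that benefits both UAVs, a straight segment followed by a short zigzag is optimal up to and including the second, logarithmic term. Straight formations are suboptimal already in the first term, unless a target is an optimal breakaway point. Under no-cost switching with at most $N$ turns in the lead, the relevant value is $\lambda=\lim\epsilon_{\max}^{1/N}$, as $\epsilon_{\max}\to0$ and $N\to\infty$. The case $\lambda=0$ gives the exact price of selfishness.

*Organization.* Section 2 states the problem. Section 3 proves the lower bound and develops the constructions. Sections 4 and 5 match them under no-cost and costly switching, and Section 6 concludes. The appendix contains the geometric arguments.

## 2 Problem setup

This section extends the model of Richert and Cortés [2013] to arbitrary paths. UAVs $i$ and $j$ start at $0\in\mathbb R^3$ and have distinct nonzero targets $\bar x^i,\bar x^j$. For $m\in\{i,j\}$, let $d^m(x)=|x-\bar x^m|$. If $x$ is not a target, $e^m(x)=-\nabla d^m(x)$ is the unit vector toward $\bar x^m$, $\theta(x)$ is the angle between $e^i(x)$ and $e^j(x)$, and $e(x)=e^i(x)+e^j(x)$.

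### 2.1 Plans and stages

A *plan* consists of a first leader, a vector of lead distances $\ell\in\mathbb R^N_{\ge0}$, and a unit-speed Lipschitz path $x:[0,T]\to\mathbb R^3$ with $x(0)=0$ and $T=\sum_n\ell_n+(N-1)s$. The UAVs lead alternately, and consecutive turns are separated by a switch of length $s\ge0$. From $x(T)$, each flies directly to its target. The fuel rate is $1$ when leading or flying solo, $\gamma\in[0,1)$ when following, and $\Gamma>1$ for both UAVs during a switch. The plan is *straight* if $x(t)=tu$ for a unit vector $u$.

A *stage* is a turn in the lead together with the switch that precedes it. The first stage has no switch. We write $L$ for the UAV that leads in a given stage and $F$ for the other. Set

$$s_1=s(\Gamma-1),\qquad s_2=s(\Gamma-\gamma),\qquad \kappa=2\Gamma-1-\gamma,$$

so that $s_1+s_2=\kappa s$. A stage of length $R$ that includes a switch costs $R+s_1$ to $L$ and $\gamma R+s_2$ to $F$.

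### 2.2 Cost-to-target and slack

The *cost-to-target* $\mathtt{ct}^m(t)$ is the fuel that $m$ burns on $[0,t]$ plus $d^m(x(t))$. Given tolerances $\epsilon^i,\epsilon^j\ge0$, the *slack* of $m$ is

$$y^m(t)=\mathtt{ct}^m(t)-\mathtt{ct}^m(T)+\epsilon^m .$$

A plan *induces cooperation* if $y^i,y^j\ge0$ on $[0,T]$, that is, if neither UAV can save more than its tolerance by leaving early. The slack at time $t$ depends only on the part of the plan after $t$. It is nondecreasing while the UAV leads or switches.

Let $J=\mathtt{ct}^i(T)+\mathtt{ct}^j(T)$ be the total cost, let $S=y^i+y^j$, and let $w(t)$ be the distance spent switching in $[0,t]$. Define the convex function

$$G(x)=(1+\gamma)|x|+d^i(x)+d^j(x).$$

Adding the two costs-to-target gives, for every $t$,

$$J-\epsilon^i-\epsilon^j+S(t)=G(x(t))+(1+\gamma)\big(t-|x(t)|\big)+\kappa w(t).\tag{3}$$

The last two terms are nonnegative.

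### 2.3 Problem statement

UAV $i$ declares a budget $C^i$. We seek

$$C^j_*=\inf\{\mathtt{ct}^j(T):\text{the plan induces cooperation and }\mathtt{ct}^i(T)\le C^i\}.$$

We write $C^j_*(N)$ for the infimum over plans with at most $N$ stages. The problem of Richert and Cortés is the restriction to straight plans with a given heading.

## 3 The critical angle

This section identifies the region in which slack cannot be built up, and then shows how to build it up outside that region.

### 3.1 Properties of the constrained breakaway problem

For $\lambda\in[0,1]$, let $U_\lambda$ be the open set of non-target points with $\theta(x)>\theta_\lambda$, and let

$$V(\lambda)=\min\{G(x):x\notin U_\lambda\text{ or }x=0\}.$$

We call the minimizers *$\lambda$-optimal*. The reason for definition (1) is the identity

$$|e^L+\lambda e^F|^2-(1+\lambda\gamma)^2=2\lambda(\cos\theta-\cos\theta_\lambda).\tag{4}$$

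The next result is proved in the appendix.

**Lemma 3.1 (Properties of optimal breakaway points).**

(P1) *If $\theta(0)\ge\theta_\lambda$, then $V(\lambda)=G(0)$.*

(P2) *If $\theta(0)<\theta_\lambda$, then $V(\lambda)<G(0)$, and each $\lambda$-optimal $z$ is a target or has $\theta(z)=\theta_\lambda$. With $u=z/|z|$, every $x\in[0,z)$ satisfies $\theta(x)<\theta_\lambda$ and $\langle u,e(x)\rangle>1+\gamma$.*

(P3) *In (P2), let $0<\lambda<1$. If $z$ is not a target, then $\langle u,\nabla\theta(z)\rangle>0$, $\langle u,e(z)\rangle>1+\gamma$, and $u\notin\{e^i(z),e^j(z)\}$. If $z$ is a target, then $\theta(x)$ has a limit smaller than $\theta_0$ as $x\to z$ along $[0,z)$.*

(P4) *$V$ is continuous and nonincreasing, and $V(1)=\min G$. If $\theta(0)<\theta_\lambda$ and no target is $\lambda$-optimal, then $V(\lambda')\ne V(\lambda)$ for all $\lambda'\neq\lambda$.*

The budget $C^i$ is *$\lambda$-interior* if

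$$V(\lambda)-d^j(0)<C^i<d^i(0).$$

This says that the shares $C^i$ and $V(\lambda)-C^i$ both improve on solo flight. By (P1) and (P2), such budgets exist exactly when $\theta(0)<\theta_\lambda$.

### 3.2 A lower bound over all paths

Define

$$E(\lambda)=\epsilon_{\max}+\lambda\epsilon_{\min},\qquad \sigma(\lambda)=s_1+\lambda s_2,\qquad q(\lambda)=(1-\lambda)E(\lambda)-\sigma(\lambda).$$

Thus (2) reads $q(\lambda)=0$.

Fix a cooperation-inducing plan and $\lambda\in(0,1]$. Let $\tau_\lambda$ be the last time at which $x(t)\notin U_\lambda$, or $0$ if there is none. In both cases $G(x(\tau_\lambda))\ge V(\lambda)$. Number the stages backward, so that stage $k$ occupies $[t_{k+1},t_k]$ and $t_0=T$. With $L$ and $F$ referring to stage $k$, set

$$\Phi_k=y^L(t_k)+\lambda y^F(t_k),\qquad f=1+\lambda\gamma-\langle e^L+\lambda e^F,\dot x\rangle .$$

**Lemma 3.2 (Propagation of slack).** *Let $K$ be the least index with $t_{K+1}\le\tau_\lambda$. Then $f\ge0$ almost everywhere after $\tau_\lambda$, and $\lambda S(\tau_\lambda)\le\Phi_K$. For $k<K$,*

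$$\lambda\Phi_{k+1}=\Phi_k-\sigma(\lambda)-\delta_k,\qquad \delta_k:=\int_{t_{k+1}}^{t_k}f\,dt+(1-\lambda^2)\,y^L(t_{k+1})\ge0.\tag{5}$$

*Proof.* After $\tau_\lambda$ the path lies in $U_\lambda$, so $f\ge0$ by (4). The derivative of $y^L+\lambda y^F$ is $f$ while $L$ leads, and $f+\Gamma-1+\lambda(\Gamma-\gamma)$ during the switch. In stage $K$ this gives

$$\lambda S(\tau_\lambda)\le(y^L+\lambda y^F)(\tau_\lambda)\le\Phi_K.$$

In stage $k<K$ it gives $(y^L+\lambda y^F)(t_{k+1})=\Phi_k-\sigma(\lambda)-\int f$. The roles are reversed in stage $k+1$, so $\lambda\Phi_{k+1}=(\lambda y^F+\lambda^2y^L)(t_{k+1})$. Subtracting proves (5). □

**Theorem 3.3 (Lower bound for every path).** *Let $\lambda\in(0,1]$. Every cooperation-inducing plan with $N$ stages satisfies:*

(i) $J\ge V(\lambda)-(\epsilon^i+\epsilon^j)(\lambda^{-N}-1)$.

(ii) *If $q(\lambda)\le0$, then $\Phi_K\le E(\lambda)$ and $J\ge V(\lambda)-\epsilon_{\max}(1-\lambda)/\lambda$, whatever the value of $N$.*

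*Proof.* By (3) and Lemma 3.2, $J\ge V(\lambda)+\epsilon^i+\epsilon^j-\Phi_K/\lambda$. Also, $\Phi_0\le E(\lambda)\le\epsilon^i+\epsilon^j$. From (5), $\Phi_K\le\lambda^{-K}\Phi_0$ with $K\le N-1$, which proves (i). If $q(\lambda)\le0$, then $(E-\sigma)/\lambda\le E$. Induction with (5) gives $\Phi_k\le E$ for all $k\le K$, which proves (ii). □

Roughly speaking, inside $U_\lambda$ no heading lets a leader give its partner more than $1/\lambda$ times what it gives up. When $q(\lambda)\le0$, the switches consume all of this gain.

### 3.3 Building plans backward

A *tail* is defined like a plan, except that it may start anywhere and all its stages include a switch. It is *admissible* if both slacks are nonnegative throughout. Its *credit* is the initial slack of the UAV that must lead just before it. The empty tail at a point has slacks $\epsilon^i,\epsilon^j$. We let the more tolerant UAV lead before it, so its credit is $\epsilon_{\max}$.

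**Lemma 3.4 (Prepending a stage).** *Let an admissible tail start at a non-target point $p$, and let $L$ be the UAV that leads before it. Let $v$ be a unit vector with*

$$\langle v,e^L(p)\rangle\ge1-a,\qquad\langle v,e^F(p)\rangle\ge\gamma+b,\qquad b>0.$$

*Prepend a straight stage from $p-Rv$ to $p$, where $R\ge s$. Then the initial slack of $L$ falls by at most $aR+s_1$, and that of $F$ rises by at least $bR-s_2$. If both new initial slacks are nonnegative, the new tail is admissible.*

*Proof.* Convexity gives $d^m(p-tv)\ge d^m(p)+t\langle v,e^m(p)\rangle$. This yields both estimates. It also shows that, while $F$ follows, its slack is at least its value at $p$. The slack of $F$ is nondecreasing during the switch, and that of $L$ is nondecreasing throughout the stage. □

Where $\theta=\theta_\lambda$, identity (4) shows that

$$v^L=\frac{e^L+\lambda e^F}{1+\lambda\gamma}$$

is a unit vector. A direct computation gives

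$$\langle v^L,e^L\rangle=1-\lambda b_\lambda,\qquad \langle v^L,e^F\rangle=\gamma+b_\lambda,\qquad b_\lambda:=\frac{\lambda(1-\gamma^2)}{2(1+\lambda\gamma)}.\tag{6}$$

Where $\theta\le\theta_\lambda$, the *$\lambda$-heading* is the unit vector that divides the angle between $e^L$ and $e^F$ in the proportion in which $v^L$ divides $\theta_\lambda$. It satisfies the two equalities in (6) with $\ge$ in place of $=$.

**Lemma 3.5 (Zigzagging builds credit).** *Let $0<\lambda<1$, $q(\lambda)>0$ and $\theta(z)\le\theta_\lambda$. Set*

$$\bar Y=\frac{\sigma(\lambda)}{1-\lambda},\qquad Y_k=\bar Y+\frac{q(\lambda)}{1-\lambda}\,\lambda^{-k}.$$

*For each $k\ge1$, there is an admissible tail ending at $z$ with $k$ stages and credit at least $Y_k$. Each stage is straight and has the $\lambda$-heading of its endpoint. Stage $0$ has length $(\epsilon_{\max}-s_1)/(\lambda b_\lambda)$, and stage $n\ge1$ has length $(Y_n-s_1)/(\lambda b_\lambda)$.*

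*Proof.* Note that $Y_0=E$ and $Y_{n+1}=(Y_n-\sigma)/\lambda$. Moreover, $Y_n\ge\epsilon_{\max}\ge(1-\lambda)E>s_1+\lambda s_2$. Hence each stated length exceeds $s_2/b_\lambda$, which is at least $s$ because $b_\lambda\le1-\gamma$.

Apply Lemma 3.4 repeatedly with $a=\lambda b_\lambda$ and $b=b_\lambda$. The leader's slack stays nonnegative. Stage $0$ leaves credit at least $\epsilon_{\min}+(\epsilon_{\max}-s_1)/\lambda-s_2=Y_1$. Stage $n\ge1$ leaves at least $(Y_n-s_1)/\lambda-s_2=Y_{n+1}$.

It remains to see that the step can be repeated. The heading $v$ at $p$ is a nonnegative combination of $e^i(p)$ and $e^j(p)$, so $p$ lies in the triangle with vertices $p-Rv,\bar x^i,\bar x^j$. Therefore $\theta(p-Rv)\le\theta(p)\le\theta_\lambda$. □

Once there is enough credit, the rest of the flight can be straight, and the savings can be split at will.

**Lemma 3.6 (Straight completion).** *Let $p\neq0$ be a non-target point and $u=p/|p|$. Let $a^i,a^j>0$ satisfy $\langle u,e^m(p)\rangle\ge1-a^m$ for both $m$, and suppose that*

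$$g:=1-\gamma-a^i-a^j>0.\quad\text{Set}\quad r:=\sqrt{(1+g/a^i)(1+g/a^j)}.\tag{7}$$

*Let an admissible tail start at $p$ with credit at least $4s\Gamma/g+Z$, where $Z>0$, and set $n=4+(\log(|p|/Z))_+/\log r$. Suppose that $C^m\le d^m(0)-s$ for both $m$, and that*

$$C^i+C^j\ge G(p)+\epsilon^i+\epsilon^j+n\kappa s.$$

*Then at most $n$ stages along $[0,p]$ extend the tail to a cooperation-inducing plan with $\mathtt{ct}^m(T)\le C^m$ for both $m$.*

*Proof.* Define $Q^m$ by

$$C^m=\gamma|p|+(1-\gamma)Q^m+n\kappa s/2+d^m(p)+\epsilon^m.\tag{8}$$

The hypotheses and the triangle inequality give $Q^i+Q^j\ge|p|$ and $Q^m\le|p|-s$. Assign the quota $Q^i$ to $i$ and the quota $|p|-Q^i\le Q^j$ to $j$. Both are at least $s$. We arrange for the stages led by each UAV on $[0,p]$ to have total length equal to its quota.

By convexity, $\langle u,e^m\rangle\ge1-a^m$ on all of $[0,p]$. Hence Lemma 3.4 applies there with $v=u$, $a=a^L$ and $b=a^L+g$. Put $B=4s\Gamma/g$ and $Z_0=Z$. Suppose that the current credit is at least $B+Z_k$, and let

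$$R=(B+Z_k-s_1)/a^L-s\ \ge\ Z_k+s.$$

If the remaining quota of $L$ is at least $R+s$, prepend a stage of length $R$. The slack of $L$ stays nonnegative, and the new credit is at least

$$(1+g/a^L)(B+Z_k-2s\Gamma)\ge B+Z_{k+1},\qquad Z_{k+1}:=(1+g/a^L)Z_k .$$

Such a step requires $Zr^{k-1}\le Z_k\le|p|$, so there are at most $n-2$ of them.

Otherwise, the remaining quota of $L$ lies in $[s,R+s)$. Prepend a stage of exactly that length, and let $F$ lead from $0$ until that stage begins.

Each UAV pays $s_1$ and $s_2$ alternately for the switches on $[0,p]$, and hence at most $n\kappa s/2$ in total. From $p$ onward it burns at most $d^m(p)+\epsilon^m$, because the tail is admissible. Thus (8) gives $\mathtt{ct}^m(T)\le C^m$.

Finally, we check the slacks in the first two stages. In the second, $y^L\ge0$ by the choice of $R$. In the first, $L$ follows and $\langle u,e^L\rangle>\gamma$, so $y^L$ decreases to a nonnegative value. The slack $y^F$ starts at $y^F(0)\ge d^F(0)-C^F\ge0$ and is nondecreasing until the end of the first switch. It then decreases to a nonnegative value. □

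## 4 Optimal plans under no-cost switching

This section takes $s=0$ and determines how tolerance trades against the number of switches. The targets and $\gamma$ are fixed.

**Theorem 4.1 (Optimal value under no-cost switching).** *Let $N\to\infty$ and $\epsilon_{\max}\to0$ in such a way that $\epsilon_{\max}^{1/N}\to\lambda\in[0,1]$. The case $\epsilon_{\max}\equiv0$ is allowed. If $C^i$ is $\lambda$-interior, then*

$$C^j_*(N)\to V(\lambda)-C^i.$$

*Proof.* Feasible plans satisfy $\mathtt{ct}^j(T)\ge J-C^i$. If $\lambda=1$, Theorem 3.3(i) gives $J\ge V(1)$. If $\lambda<1$, apply it with any $\mu\in(\lambda,1]$. Since $\epsilon_{\max}\mu^{-N}\to0$, we get $J\ge V(\mu)-o(1)$. Continuity of $V$ yields the lower bound.

For the upper bound, take a $\lambda$-optimal $z$ and a point $z'\in(0,z)$ close to it. By (P2), $\theta(z')<\theta_\lambda$, and there are $a^i,a^j$ that satisfy the hypotheses of Lemma 3.6 at every $p$ in a small ball around $z'$. We construct a tail that starts in this ball and has credit at least a fixed $Z>0$.

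Suppose that $\lambda=0$. Apply Lemma 3.4 to the empty tail at $z'$, with $v=e^L(z')$, $a=0$, $b=\cos\theta(z')-\gamma>0$ and a small fixed $R$. This single stage gives credit at least $Z=bR$.

Suppose that $\lambda>0$. Choose $\mu\in(0,\lambda)$ with $\theta(z')\le\theta_\mu$, and apply Lemma 3.5 with parameter $\mu$. Here $Y_k=E(\mu)\mu^{-k}$. Stop at the first $k$ with $Y_k\ge Z$. The tail has length at most $Z/(\mu b_\mu(1-\mu))$, so it starts in the ball if $Z$ is small. Moreover, $\limsup k/N\le\log\lambda/\log\mu<1$.

In both cases, apply Lemma 3.6 with $C^j=G(p)+\epsilon^i+\epsilon^j-C^i$. As the budget is interior, $C^j$ is eventually below $d^j(0)$ if $p$ is close enough to $z$. The lemma adds a bounded number of stages, so the total is eventually at most $N$. Since $G(p)$ can be made arbitrarily close to $V(\lambda)$, the result follows. □

In particular, selfish UAVs can approach the total cost $V(0)$. To improve on it by a fixed amount, UAVs with a small tolerance need $\Omega(\log(1/\epsilon_{\max}))$ switches on every path.

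**Corollary 4.2 (Exact price of selfishness).** *For every $\lambda\in[0,1]$,*

$$V(\lambda)\le V(1)\big/\cos\tfrac{\theta_1-\theta_\lambda}{2},$$

*with equality if $d^i(0)=d^j(0)$ and $\theta(0)=\theta_\lambda$. If $s=\epsilon^i=\epsilon^j=0$, the infimum of $J$ over cooperation-inducing plans is $V(0)$. The maximum of $V(0)/V(1)$ over all targets and all $\gamma\in[0,1)$ is $1/\cos15^\circ=\sqrt6-\sqrt2$.*

*Proof.* Assume $\lambda<1$, and let $z$ minimize $G$. If $z$ is $0$ or a target, then $V(\lambda)=V(1)$. Otherwise $e(z)=(1+\gamma)z/|z|$. Thus $\theta(z)=\theta_1$, and the line through $0$ and $z$ bisects this angle.

Let $p$ be the last point of $[0,z]$ outside $U_\lambda$, or $0$ if there is none. Let $\alpha^m$ be the angle at $\bar x^m$ of the triangle $p,z,\bar x^m$. Then $\alpha^i+\alpha^j=\theta_1-\theta(p)\le\theta_1-\theta_\lambda$. With $h=|z-p|\sin(\theta_1/2)$,

$$d^m(p)=h\csc\alpha^m,\qquad d^m(z)+|z-p|\cos(\theta_1/2)=h\cot\alpha^m .$$

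Since $2\cos(\theta_1/2)=1+\gamma$,

$$\frac{G(z)-(1+\gamma)|p|}{G(p)-(1+\gamma)|p|}=\frac{\cot\alpha^i+\cot\alpha^j}{\csc\alpha^i+\csc\alpha^j}=\frac{\cos\frac{\alpha^i+\alpha^j}2}{\cos\frac{\alpha^i-\alpha^j}2}\ge\cos\tfrac{\theta_1-\theta_\lambda}2 .$$

As $V(\lambda)\le G(p)$, the inequality follows. In the symmetric case, $z$ is the point of the axis of symmetry with $\theta(z)=\theta_1$ on the side of $0$. Then $p=0$, $\alpha^i=\alpha^j$ and $V(\lambda)=G(0)$ by (P1), so equality holds.

For selfish UAVs, Theorem 3.3(i) with $\lambda\downarrow0$ gives $J\ge V(0)$. This value is attained by solo flight if $\theta(0)\ge\theta_0$, and is otherwise approached by Theorem 4.1. Finally, $(\theta_1-\theta_0)/2=\arccos c-\arccos\sqrt c$ with $c=(1+\gamma)/2$. This function decreases for $c>1/3$ and equals $15^\circ$ at $c=1/2$. □

## 5 Optimal plans under costly switching

This section takes $s>0$. If $\epsilon_{\max}<s_1$, no cooperation-inducing plan contains a switch, because the cost-to-target of the last leader would rise by at least $s_1$ in the last stage. We assume $\epsilon_{\max}>s_1$. Then $q(0)>0>q(1)$ and $q'<0$ on $[0,1]$, so (2) has a unique root $\lambda_*\in(0,1)$.

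For example, Figure 6 of Richert and Cortés [2013] uses $\gamma=0.5$, $\Gamma=1.7$, $s=0.2$ and tolerances $0.2$ and $0.3$. These give $\lambda_*\approx0.384$ and $\theta_{\lambda_*}\approx69.1^\circ$, compared with $\theta_0=60^\circ$ and $\theta_1\approx82.8^\circ$.

We fix the targets, $\gamma$, $\Gamma$ and the ratios $\epsilon^m/s$, and let $s\to0$. By scaling, this is the limit of long flights with given vehicles. The root $\lambda_*$ does not change. We write $\Lambda=\log(1/s)$.

### 5.1 Optimal value

Suppose that $\theta(0)<\theta_{\lambda_*}$, and let $z$ be a $\lambda_*$-optimal point that is not a target. Put $u=z/|z|$, $e=e(z)$ and $a^m=1-\langle u,e^m(z)\rangle$. By (P3), $a^i$, $a^j$ and the number $g$ in (7) are positive. With $r$ as in (7), define

$$c_1(z)=\frac{\kappa(1+\lambda_*)\,\langle e,\,e-(1+\gamma)u\rangle}{\lambda_*(1-\lambda_*)(1-\gamma^2)\log(1/\lambda_*)},\qquad c_2(z)=\frac{\kappa}{\log r}.$$

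Both are positive, since $|e|>1+\gamma$ and $r>1$. Let $c_*=0$ if some target is $\lambda_*$-optimal. Otherwise, let $c_*>0$ be the minimum of $c_1+c_2$ over the compact set of $\lambda_*$-optimal points.

**Theorem 5.1 (Optimal value under costly switching).** *Let $\epsilon_{\max}>s_1$ and let $C^i$ be $\lambda_*$-interior. As $s\to0$ with the ratios $\epsilon^m/s$ fixed,*

$$C^j_*=V(\lambda_*)-C^i+\big(c_*+o(1)\big)\,s\log(1/s).$$

*Proof.* We first record what $c_1$ measures. At a non-target $\lambda_*$-optimal point $z$, let $v^i,v^j$ be the headings in (6) for $\lambda=\lambda_*$, and set

$$\bar v=\frac{v^i+v^j}2,\qquad R_*=\frac{E(\lambda_*)-s_1}{\lambda_*b_{\lambda_*}}=\frac{\kappa s}{(1-\lambda_*)b_{\lambda_*}} .$$

Since $-\nabla G(z)=e-(1+\gamma)u$,

$$k\sim\frac{\Lambda}{\log(1/\lambda_*)}\quad\Longrightarrow\quad kR_*\langle-\nabla G(z),\bar v\rangle=(c_1(z)+o(1))\,s\Lambda.\tag{9}$$

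*Upper bound.* Choose a $\lambda_*$-optimal $z$ that is a target if possible, and that otherwise minimizes $c_1+c_2$. Let $u=z/|z|$ and $z'=z-s\sqrt\Lambda\,u$. Let $a^m$ be the limit of $1-\langle u,e^m(z')\rangle$. In both cases, (P3) gives $a^i+a^j<1-\gamma$. Fix a small $\eta>0$, let $g_\eta,r_\eta$ be given by (7) for the numbers $a^m+\eta$, and put $B=4s\Gamma/g_\eta$.

Suppose that $z$ is not a target. Let $\lambda=\lambda_*-s$, so that $q(\lambda)$ is positive and of order $s^2$. By (P3), $\theta(z')\le\theta_\lambda$ for small $s$. Apply Lemma 3.5 at $z'$, and stop at the first $k$ with $Y_k-\bar Y\ge B+s$. Then $k=\Lambda/\log(1/\lambda_*)+O(1)$. Stage $0$ has length $O(s)$, and stage $n\ge1$ has length $R_*+O(s^2)+O(Y_n-\bar Y)$. These errors sum to $O(s)$. The headings are alternately $v^i+o(1)$ and $v^j+o(1)$. Hence the tail starts at $p=z-kR_*\bar v+o(s\Lambda)$, and (9) gives

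$$G(p)=V(\lambda_*)+(c_1(z)+o(1))s\Lambda.$$

Suppose that $z$ is a target. By (P3), $\cos\theta(z')-\gamma$ is bounded below by a positive constant. Apply Lemma 3.4 to the empty tail at $z'$, with $v=e^L(z')$ and $a=0$. Since $\epsilon_{\max}>s_1$, one stage of length $O(s)$ gives an admissible tail with credit at least $B+s$. It starts at a point $p$ with $G(p)=V(\lambda_*)+o(s\Lambda)$. Also $e^m(p)=e^m(z')+o(1)$, because $|p-z'|=o(|z-z'|)$.

In both cases, Lemma 3.6 applies for small $s$, with $Z=s$ and the numbers $a^m+\eta$. It gives

$$C^j_*\le G(p)-C^i+\kappa s\Lambda/\log r_\eta+O(s).$$

Now let $\eta\to0$. In the first case $r_\eta\to r$. In the second, one of the $a^m$ is zero, so $r_\eta\to\infty$.

*Lower bound.* If $c_*=0$, Theorem 3.3(ii) suffices. So assume that no target is $\lambda_*$-optimal. Consider any sequence $s\to0$ and cooperation-inducing plans with $J\le V(\lambda_*)+O(s\Lambda)$. By the upper bound, nearly optimal plans have this property. Since $\mathtt{ct}^j(T)\ge J-C^i$ for feasible plans, it is enough to show that $J\ge V(\lambda_*)+(c_*-o(1))s\Lambda$ along a subsequence.

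Let $\tau=\tau_{\lambda_*}$. Theorem 3.3(ii) and Lemma 3.2 give $S(\tau)=O(s)$. By (3), the three nonnegative quantities

$$G(x(\tau))-V(\lambda_*),\qquad \tau-|x(\tau)|,\qquad w(\tau)\tag{10}$$

are $O(s\Lambda)$. Pass to a subsequence on which $x(\tau)$ converges to a $\lambda_*$-optimal point $z$.

*Step 1: there are many stages with almost no waste.* We claim that there is a constant $A$ such that

$$V(\lambda_*-A\delta)\ge V(\lambda_*)+\delta\quad\text{for all small }\delta>0.$$

For small $\delta_0$, the set $\{G\le V(\lambda_*)+\delta_0\}$ is compact and convex, and it contains neither $0$ nor a target. So $\cos\theta$ is Lipschitz on it. By (P4), $\min G<V(\lambda_*)$. If $G(x)\le V(\lambda_*)+\delta$, then by convexity a move of length $O(\delta)$ toward a minimizer of $G$ brings $G$ below $V(\lambda_*)$. The new point lies in $U_{\lambda_*}$. Hence $x\in U_{\lambda_*-A\delta}$ for a suitable $A$, which proves the claim.

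We can therefore choose $\lambda<\lambda_*$ with $\lambda_*-\lambda=O(s\Lambda)$ and $V(\lambda)\ge J+s\Lambda$. Then $\tau_\lambda\le\tau$, and $S(\tau_\lambda)\ge s\Lambda$ by (3).

Shift the numbering so that stage $0$ is the stage containing $\tau$, as selected in Lemma 3.2. Apply that lemma with the new $\lambda$, and put

$$D_k=\Phi_k-\frac{\sigma(\lambda)}{1-\lambda}.$$

By Theorem 3.3(ii) and $\lambda<\lambda_*$, we have $\Phi_0\le E(\lambda_*)=\sigma(\lambda_*)/(1-\lambda_*)$. Hence $D_0\le O(s^2\Lambda)$. On the other hand, $\Phi_K\ge\lambda s\Lambda$, so $D_K>s$. Equation (5) reads $\lambda D_{k+1}=D_k-\delta_k$. It follows that $0<D_k\le\lambda^{-k}D_0$ for $0\le k\le K$, and that $\delta_k<D_k$ for $0\le k<K$. Set

$$k_1=\big\lfloor(\Lambda-2\log\Lambda)/\log(1/\lambda)\big\rfloor .$$

Then $K>k_1$, and $D_k$ and $\delta_k$ are $O(s/\Lambda)$, uniformly for $0\le k\le k_1$.

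*Step 2: these stages form a zigzag.* In $U_\lambda$, both $f$ and $1-\langle e^L,\dot x\rangle$ are nonnegative. Their sum is bounded below by a positive constant. This follows by compactness, because $\dot x=e^L$ gives $f=\lambda(\gamma-\cos\theta)\ge\lambda^2(1-\gamma^2)/2$. The integral of the sum over stage $k$ is at most $\delta_k+\Phi_k$. So each of the stages $0,\dots,k_1$ has length $O(s)$, and all of them lie within $o(1)$ of $z$.

On these stages, $f=\frac12(1+\lambda_*\gamma)|\dot x-v^L|^2+o(1)$, and $\int f=o(s)$ over each. By the Cauchy–Schwarz inequality, stage $k$, of length $R_k$, has displacement $R_kv^L+o(s)$.

Let $1\le k\le k_1$. The bound on $\delta_k$ gives $y^L(t_{k+1})=o(s)$, and the bound on $\delta_{k-1}$ gives $y^F(t_k)=o(s)$. With the bound on $D_k$, this yields $y^L(t_k)=E(\lambda_*)+o(s)$. By (6), $y^L$ increases over the stage by $s_1+\lambda_*b_{\lambda_*}R_k+o(s)$. Hence $R_k=R_*+o(s)$, uniformly in $k$.

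Summing the displacements gives $x(t_{k_1})=x(\tau)-k_1R_*\bar v+o(s\Lambda)$. Since $G$ is $C^1$ near $z$ and $G(x(\tau))\ge V(\lambda_*)$, (9) yields

$$G(x(t_{k_1}))\ge V(\lambda_*)+(c_1(z)-o(1))s\Lambda.\tag{11}$$

*Step 3: many switches precede the zigzag.* Let $u_s=x(\tau)/|x(\tau)|$, which tends to $u$. By (10),

$$\int_0^\tau|\dot x-u_s|^2dt=2(\tau-|x(\tau)|)=O(s\Lambda).$$

Let $\rho\in[s\Lambda^2,1/\Lambda]$. By the Cauchy–Schwarz inequality, every interval $I\subset[\tau-\rho,\tau]$ satisfies

$$\int_I\langle e^m,\dot x\rangle\,dt=(1-a^m)|I|+o(\rho),$$

uniformly in $\rho$ and $I$. Since $S(\tau)$ and $w(\tau)$ are $o(\rho)$, we get $S(\tau-\rho)=(g+o(1))\rho$.

Suppose that $\rho_0<\rho_1$ are in this range and that $[\tau-\rho_1,\tau-\rho_0]$ lies in a single stage. Then

$$a^L(\rho_1-\rho_0)-o(\rho_1)\le y^L(\tau-\rho_0)\le S(\tau-\rho_0),$$

so $\rho_1/\rho_0\le1+g/a^L+o(1)$. Leaders alternate, and the endpoints of the range have ratio $1/(s\Lambda^3)$. Hence at least $(1-o(1))\Lambda/\log r$ switches are completed before time $\tau-s\Lambda^2$. This time precedes $t_{k_1}=\tau-O(s\Lambda)$, so

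$$\kappa w(t_{k_1})\ge(c_2(z)-o(1))s\Lambda.\tag{12}$$

Finally, evaluate (3) at $t_{k_1}$, where $S=O(s)$, and insert (11) and (12). □

### 5.2 Suboptimality of straight formations

The zigzag uses a different heading for each leader. The next result shows that no single heading can replace the two, even to first order.

**Theorem 5.2 (Straight formations have a smaller critical angle).** *Let $\epsilon_{\max}>s_1>0$. There is $\lambda_\flat\in(0,\lambda_*)$, depending only on $\gamma$, $\Gamma$ and the ratios $\epsilon^m/s$, such that every straight cooperation-inducing plan, with any heading, satisfies*

$$J\ge V(\lambda_\flat)-E(\lambda_\flat)/\lambda_\flat^2 .$$

*Proof.* For $0<\lambda<1$, let

$$\chi(\lambda)=2(1+\lambda\gamma)-2(1+\lambda)\cos(\theta_\lambda/2).$$

This equals $(1+\lambda\gamma)(2-|v^i+v^j|)$ for the distinct unit vectors in (6), so it is positive. Since $q(\lambda_*)=0$, we can fix $\lambda=\lambda_\flat\in(0,\lambda_*)$ such that

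$$(1+\lambda)q(\lambda)\le\lambda s\chi(\lambda).\tag{13}$$

Let $x(t)=tu$, and let $t_*$ be the infimum of all $t\ge0$ with $tu\in U_\lambda$. If $T\le t_*$, then $J\ge G(x(T))\ge V(\lambda)$. So assume $t_*<T$, and note that $G(t_*u)\ge V(\lambda)$.

Write $f^L(t)$ for the value of $f$ at $tu$ when $L$ leads. By convexity of the distances, $f^i$ and $f^j$ are nondecreasing. Their limits as $t\downarrow t_*$ can be taken along points of $U_\lambda$. At such points both are nonnegative, and

$$f^i+f^j\ge2(1+\lambda\gamma)-(1+\lambda)|e|\ge\chi(\lambda).$$

In particular $f\ge0$ after $t_*$, so the proof of Lemma 3.2 applies with $t_*$ in place of $\tau_\lambda$. Every stage $k<K$ has length at least $s$. Hence $\delta_k+\delta_{k+1}\ge s\chi(\lambda)$ for $k+1<K$, and (5) gives

$$\lambda^2\Phi_{k+2}\le\Phi_k-(1+\lambda)\sigma(\lambda)-\lambda s\chi(\lambda).$$

By (13) and induction, $\Phi_k\le E(\lambda)$ for all even $k\le K$. Therefore $\Phi_K\le E/\lambda$ and $S(t_*)\le E/\lambda^2$. Equation (3) completes the proof. □

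Suppose that $\theta(0)<\theta_{\lambda_*}$ and that no target is $\lambda_*$-optimal. Then $V(\lambda_\flat)>V(\lambda_*)$ by (P4). For an interior budget, the best straight plan therefore stays a fixed amount above the optimum of Theorem 5.1 as $s\to0$.

The contrast is greatest when $\theta_{\lambda_\flat}\le\theta(0)<\theta_{\lambda_*}$. There $V(\lambda_\flat)=G(0)$ by (P1), so all straight plans save only $O(s)$. The savings of optimal steered plans tend to $G(0)-V(\lambda_*)>0$.

## 6 Conclusions

We have determined how far leader allocation for a UAV pair can be improved by also choosing the path. For budgets that benefit both UAVs, the first-order effect of the cooperation constraints is to limit the angle at which the pair separates. Under costly switching, with a tolerance large enough to permit a switch, this angle is given by the quadratic equation (2). A straight flight followed by a zigzag then attains the first two terms of the optimal cost. Under no-cost switching, the angle is determined by $\lim\epsilon_{\max}^{1/N}$. Our constructions treat turns as free. Bounded curvature, wind, obstacles and larger formations are not covered and remain for future work.

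## A Appendix

This appendix proves Lemma 3.1. Let $H=d^i+d^j$, and let $\Sigma_\lambda$ consist of the targets and the points with $\theta=\theta_\lambda$. The set $U_\lambda\cup\Sigma_\lambda$ is compact.

**Lemma A.1 (Moving along the critical surface does not pay).** *For distinct $z,z'\in\Sigma_\lambda$,*

$$|H(z)-H(z')|<(1+\cos\theta_\lambda)|z-z'|\le(1+\gamma)|z-z'|.$$

*Proof.* Write $\theta=\theta_\lambda$. Rotate both points about the line through the targets into a common half-plane. This preserves $H$ and does not increase their distance. If the images coincide, the claim is clear.

Otherwise, the images lie on a circular arc of diameter $D=|\bar x^i-\bar x^j|/\sin\theta$. Parametrize the arc by the inscribed angle $\alpha\in[0,\pi-\theta]$, so that $d^i=D\sin\alpha$ and $d^j=D\sin(\alpha+\theta)$. Then $H=2D\cos(\theta/2)\sin(\alpha+\theta/2)$. If the images have parameters $\bar\alpha\pm\delta$ with $\delta>0$, their distance is $D\sin2\delta$, and

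$$|H(z)-H(z')|=4D\cos(\theta/2)\,|\cos(\bar\alpha+\theta/2)|\sin\delta .$$

Since $\bar\alpha\in[\delta,\pi-\theta-\delta]$, we have $|\cos(\bar\alpha+\theta/2)|\le\cos(\delta+\theta/2)<\cos\delta\cos(\theta/2)$. The claim follows. □

*Proof of Lemma 3.1.* At a point with $\theta<\theta_1$, identity (4) gives $|e|>1+\gamma$, so $G$ strictly decreases in the direction $e$. Hence every minimizer $z$ of $G$ on the complement of $U_\lambda$ lies in $\Sigma_\lambda$.

(P1) We may assume $z\ne0$. Since $0\in U_\lambda\cup\Sigma_\lambda$, the ray from $z$ through $0$ meets $\Sigma_\lambda$ at a point $z'$ at or beyond $0$. By convexity and Lemma A.1,

$$\frac{H(0)-H(z)}{|z|}\le\frac{H(z')-H(z)}{|z'-z|}\le1+\gamma .$$

Thus $G(0)\le G(z)$.

(P2) The origin lies outside $U_\lambda\cup\Sigma_\lambda$, so it is not optimal. The first point $z'$ of $[0,z]$ in this set belongs to $\Sigma_\lambda$. If $z'\ne z$, Lemma A.1 gives $G(z')<G(z)$, which is impossible. So every $x\in[0,z)$ has $\theta(x)<\theta_\lambda$, and hence $G(x)>G(z)$. By convexity, the slope $1+\gamma-\langle u,e(x)\rangle$ of $G$ along the segment is negative.

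(P3) Suppose that $z$ is not a target. Near $z$, the set $\Sigma_\lambda$ is a smooth surface with normal $\nabla\theta\neq0$. Optimality gives $\nabla G(z)=-\mu\nabla\theta(z)$ for some $\mu\ge0$, and $\mu\ne0$ because $|e(z)|>1+\gamma$. By (P2), $\langle u,\nabla\theta(z)\rangle\ge0$.

If equality held, then $\langle u,\nabla G(z)\rangle=0$, that is, $\langle u,e(z)\rangle=1+\gamma$. But $u$ would be tangent to $\Sigma_\lambda$, and Lemma A.1 would give $\langle u,e(z)\rangle\le1+\cos\theta_\lambda<1+\gamma$. So the inequality is strict, and $\langle u,e(z)\rangle>1+\gamma$. This also excludes $u=e^m(z)$, for which $\langle u,e(z)\rangle=1+\cos\theta_\lambda$.

Now suppose that $z=\bar x^i$, the other target being symmetric. The limit of $\theta$ is the angle $\varphi$ between $u$ and $e^j(z)$, and $\varphi\le\theta_0$ by (P2). Assume that $\varphi=\theta_0$. Rotate $u$ away from $e^j(z)$ by a small angle $\delta>0$ to obtain $v$. For small $t>0$, the point $z-tv$ lies outside $U_\lambda$, and

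$$G(z-tv)-G(z)=t\big(1+\cos(\theta_0+\delta)-(1+\gamma)\cos\delta\big)+o(t)<0 .$$

This contradicts optimality.

(P4) Monotonicity is immediate. If $\lambda_n\downarrow\lambda$, every limit of $\lambda_n$-optimal points is feasible for $V(\lambda)$, which gives right continuity. Left continuity follows from (P1) if $\theta(0)\ge\theta_\lambda$. Otherwise it follows from (P2), by approximating $z$ with points of $[0,z)$. A minimizer of $G$ other than $0$ and the targets has $|e|=1+\gamma$, so it lies outside $U_1$. Thus $V(1)=\min G$.

Finally, suppose that $V(\lambda')=V(\lambda)$ with $\lambda'\neq\lambda$. A point that is optimal for the smaller parameter is then optimal for both. By (P2) and the hypothesis, it is a nonzero non-target point with $\theta=\theta_\lambda$. If $\lambda'<\lambda$, it is infeasible for $\lambda'$. If $\lambda'>\lambda$, it violates (P2) for $\lambda'$. □
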